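# The price of a smaller search box: exponential bounds for non-elitist Random Embedding EDA on the sphere function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Embedding EDA (REMEDA) optimises a function of intrinsic dimension $k$ by running a Gaussian Estimation of Distribution Algorithm in a random $d$-dimensional subspace. Sanyang and Kabán bounded the size of a search box that contains an optimiser. We determine how far this box can be reduced for the sphere function, when $d\ge4k$ and the algorithm runs without elitism, clipping or restarts. If the box is shrunk by a factor $1\le\Delta\le c\sqrt k$, then with high probability it still contains an optimiser. However, the number of evaluations needed to approach one is $\exp(\Theta(\Delta^4/k))$, up to a factor polynomial in $k$. The lower bound holds for all finite population sizes and truncation ratios, even if they are adapted during the run. It also shows that the plain non-elitist maximum likelihood Gaussian EDA, initialised uniformly in a box, needs exponentially many evaluations on a sphere function centred at a typical point of that box.

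**Keywords:** Estimation of Distribution Algorithm, Random embedding, Intrinsic dimension, Runtime lower bound.

## 1 Introduction

Many objective functions have a large number of inputs but vary in only a few directions. Wang et al. [23] showed that such functions can be optimised inside a random subspace. Sanyang and Kabán [20] combined this idea with a Gaussian Estimation of Distribution Algorithm (EDA), and called the result REMEDA.

**Definition.** A function $f:\mathbb R^D\to\mathbb R$ has **intrinsic dimension** $k$ if $f(x)$ depends only on $U^Tx$, where the columns of $U\in\mathbb R^{D\times k}$ are an orthonormal basis of a subspace $\Upsilon$. The **sphere function** with optimiser $x^*\in\Upsilon$ is $f(x)=\|U^T(x-x^*)\|^2$.

REMEDA draws $R\in\mathbb R^{D\times d}$ with independent standard Gaussian entries and minimises $f(Ry)$, starting from a uniform population in a box $[-b,b]^d$. The following result guides the choice of $b$.

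**Theorem 1 ([20]).** *Let $f$ have intrinsic dimension $k$ and an optimiser $x^*\in\Upsilon$. If $\sqrt d>\sqrt k+\sqrt{2\ln(1/\delta)}$, then with probability at least $1-\delta$ some $y^*$ satisfies $f(Ry^*)=f(x^*)$ and*
$$\|y^*\|\le \frac{\|x^*\|}{\sqrt d-\sqrt k-\sqrt{2\ln(1/\delta)}}.$$

For large $d\ge 4k$ this gives a half-width of order $\|x^*\|/\sqrt d$. We ask by what factor $\Delta$ it can be reduced. The box continues to contain an optimiser until $\Delta$ is of order $\sqrt d$. But the EDA must also reach that optimiser before its covariance collapses, and this turns out to be a much stronger requirement.

We study the non-elitist algorithm on the sphere function. At a fixed truncation ratio the box can be shrunk by a factor of order $k^{1/4}$, and no further within a polynomial budget. Stronger selection allows more, but the best possible budget is then exponential in $\Delta^4/k$. Thus the poor scaling of this EDA is not only a matter of estimating the model, since no population of polynomial size removes it.

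The next section proves the lower and upper bounds. Section 3 discusses earlier work, and Section 4 applies the bounds to REMEDA and to the plain EDA.

## 2 REMEDA in a smaller search box

After rescaling, an embedded convex quadratic of intrinsic dimension $k$ with minimum value $0$ takes the form
$$g(y)=\|Ay-z\|^2,\qquad A\in\mathbb R^{k\times d},\quad 0<\|A\|\le1,$$
and the search box becomes $[-1,1]^d$. Put $\Delta=\|z\|>0$, so that $g(0)=\Delta^2$. Matrix norms are operator norms. The letters $c,C$ denote positive constants, which are absolute unless a dependence is stated.

**Algorithm 1.** The search loop of REMEDA.

1. Draw $N_0$ points independently and uniformly from $[-1,1]^d$, and set $t=0$.
2. Evaluate $g$ on the population and select the $\mu_t$ best points.
3. Compute their mean and maximum likelihood covariance (with divisor $\mu_t$).
4. Replace the population by $N_{t+1}$ independent draws from the Gaussian with these parameters, which may be singular.
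5. Increase $t$ by one and return to step 2.

This is the pseudocode of [20], with a more general *schedule*: the integers $2\le\mu_t<N_t$ may depend in any way on the generations before $t$. A schedule has *pressure at most* $L\in[1,\infty]$ if $1+\ln(N_t/\mu_t)\le L$ always holds. The box is used only for initialisation.

The text of [20] also retains the best individual. Storing that individual does not affect our results, but feeding it back into the model is not covered.

**Theorem 2.** *For every schedule of pressure at most $L\in[1,\infty]$ and every $n\ge3$, the probability that one of the first $n$ points evaluated by Algorithm 1 has $g\le g(0)/4$ is at most*
$$C\left(\frac{k\min(L,\ln n)}{\Delta^4}+\frac{\ln n}{\Delta^2}\right)^{1/4}.$$
*In particular, success with probability $1/2$ requires $n\ge\exp\big(c\Delta^4/(k+\Delta^2)\big)$, whatever the schedule.*

**Theorem 3.** *For each $\kappa\ge2$ there are $c,C$, depending only on $\kappa$, with the following property. Let $AA^T\succeq I/\kappa$ and $\epsilon,\delta\in(0,1)$. Take $\mu_t=\mu$ for all $t$, $\mu<N_0\le\kappa\mu$, and $N_t=N\ge2\mu$ for $t\ge1$. Put $L=1+\ln(N/\mu)$ and $T=\lceil C\sqrt{k/L}\,\ln(k/\epsilon)\rceil$. If*
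$$L\le ck,\qquad \Delta^4\le ckL,\qquad \mu\ge Ck\big(k+\ln(T/\delta)\big),$$
*then with probability at least $1-\delta$ Algorithm 1 evaluates a point with $g\le\epsilon$ by generation $T$.*

### 2.1 Reduction and tools

The sample mean and covariance commute with affine maps. Hence the points $X=Ay-z$ follow the same loop in $\mathbb R^k$, with fitness $\|X\|^2$. Let $m_t,\Sigma_t$ be the mean and covariance of the law of $X$ in generation $t$, and let
$$W_t=\|m_t\|^2+\operatorname{tr}\Sigma_t .$$
Then $W_t$ is the expected fitness in generation $t$. For $t\ge1$ it is also the average fitness of the points selected in generation $t-1$.

Fix a generation, condition on the past, and drop the index $t$. Almost surely $\Sigma\ne0$, so the distribution function $F$ of $\|X\|^2$ is continuous. Let $q$ be the $(\mu+1)$-th smallest fitness, and put $\ell=-\ln F(q)$.

Given $q$, the selected points, in random order, are independent copies of $X$ conditioned on $\|X\|^2\le q$. A tilde refers to this conditional law, as in $\tilde{\mathbb E},\tilde m,\tilde\Sigma,\tilde W$. By Rényi's representation of order statistics, $\ell$ is distributed as $\sum_{j=\mu+1}^NE_j/j$ with independent standard exponentials $E_j$. Therefore
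$$\lambda:=\mathbb E\ell\le\ln(N/\mu),\qquad \mathbb E\ell^2\le2\lambda^2. \tag{1}$$
For fixed $q$ and any function $\psi$, Jensen's inequality gives
$$\tilde{\mathbb E}\psi(X)\le\ell+\ln\mathbb Ee^{\psi(X)}. \tag{2}$$

We write $\varphi,\Phi$ for the standard normal density and distribution function, and use the following known facts.

* **(F1)** Marginals of log-concave functions are log-concave [19]. In particular, a convex function of a log-concave random vector has a log-concave distribution function.
* **(F2)** If $Z$ is standard Gaussian and $\mathcal K$ is convex, then $x\mapsto\Phi^{-1}(\Pr(Z+x\in\mathcal K))$ is concave [8].
* **(F3)** If a density is $e^{-a\|x\|^2/2}$ times a log-concave function, then $\operatorname{Var}\psi\le a^{-1}\mathbb E\|\nabla\psi\|^2$ [4].
* **(F4)** A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$ [16]. If it is supported on $[0,\infty)$, then $s$ is at most its mean [1]. A log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|x\|}$ [13]. Any density on $\mathbb R$ bounded by $p$ has variance at least $1/(12p^2)$.
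* **(F5)** Call $X\in\mathbb R^k$ *$s$-subgaussian* if $\mathbb Ee^{\langle w,X-\mathbb EX\rangle}\le e^{s^2\|w\|^2/2}$ for all $w$. Let $\tau\le1$ and $\mu\ge C\tau^{-2}(k+\ln(1/\delta))$. With probability at least $1-\delta$, the sample mean and covariance of $\mu$ independent copies of such an $X$ have errors at most $s\tau$ and $s^2\tau$ [22, Ch. 4].

### 2.2 Proof of the lower bound

The first lemma says that moving the mean costs variance, and that the variance can decrease slowly only while the expected fitness decreases quickly.

**Lemma 1.** *Let $X\sim\mathcal N(m,\Sigma)$, and fix $q$ with $F(q)=e^{-\ell}\in(0,1)$. Let $e$ be a unit vector with $v=e^T\Sigma e>0$, and put $\tilde v=e^T\tilde\Sigma e$. Then*
$$\text{(a)}\quad\langle e,\tilde m-m\rangle^2\le2\ell\,(v-\tilde v),\qquad\quad \text{(b)}\quad\Big(\frac1{\tilde v}-\frac1v\Big)(W-\tilde W)\ge\frac{\ell^2}{2+\ell}.$$

*Proof.* Replace the fitness by $Y=\|X\|^2+\nu Z_0$, where $\nu>0$ and $Z_0$ is an independent standard normal variable. We prove the inequalities for $Y$. The lemma follows as $\nu\to0$, because all the truncated moments converge.

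Let $\zeta=\langle e,X-m\rangle/\sqrt v$. Write $X$ as an affine function of a standard Gaussian vector whose first coordinate is $\zeta$. Both $Y$ and $Y-v\zeta^2$ are convex functions of this vector and $Z_0$.

Put $h(s,r)=\Pr(Y\le r\mid\zeta=s)$. This function is smooth and positive, $h_r$ is bounded and non-negative, and $h_s$ grows at most linearly in $s$. Given $Y\le q$, the variable $\zeta$ has density $e^\ell h(s,q)\varphi(s)$, mean $u=\langle e,\tilde m-m\rangle/\sqrt v$, and variance $\tilde v/v$.

(a) We first check that $\sqrt H$ is convex, where $H=-\ln\Phi$. Put $i=\varphi/\Phi$ and $j(x)=x+i(x)$. Then $H'=-i$ and $H''=ij$, so we need $2H\ge i/j$.

The numbers $j(x)$ and $j'(x)$ are the mean and variance of $x-Z_0$ given $Z_0\le x$. Hence $j'\le j^2$ by (F4), and
$$(2H-i/j)'=-i\,(1-j'/j^2)\le0 .$$
Since $2H-i/j$ tends to $0$ at $+\infty$, it is non-negative.

Now let
$$G(\theta)=\mathbb Eh(\zeta+\theta,q)=e^{-\theta^2/2}\,\mathbb E\big[e^{\theta\zeta}h(\zeta,q)\big].$$
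By (F2), $\Phi^{-1}(G)$ is concave. As $\sqrt H$ is convex and decreasing, $\sqrt{-\ln G}$ is convex. At $\theta=0$, the function $-\ln G$ and its first two derivatives equal $\ell$, $-u$ and $1-\tilde v/v$. Convexity therefore gives $u^2\le2\ell(1-\tilde v/v)$.

(b) Put $\psi=\ln h$. By (F1), $(s,r)\mapsto\psi(s,r+vs^2)$ is concave. Its tangent inequality at $(s,q-vs^2)$, evaluated at $(s',q-vs'^2)$, reads
$$\psi(s',q)\le\psi(s,q)+(s'-s)\,\psi_s(s,q)-v(s'-s)^2\,\psi_r(s,q).$$
Average over independent $s,s'$ with density $e^\ell h(\cdot,q)\varphi$. The two undifferentiated terms cancel. Integration by parts shows that the linear term has mean
$$e^\ell\int(u-s)\,h_s(s,q)\,\varphi(s)\,ds=1-\tilde v/v .$$
For fixed $s$, the mean of $v(s'-s)^2$ is at least $\tilde v$. The mean of $\psi_r(s,q)$ is $\beta:=F'(q)/F(q)$. Thus $1-\tilde v/v\ge\beta\tilde v$, that is, $1/\tilde v-1/v\ge\beta$.

Finally, $F(q+x)\le e^{\beta x-\ell}$ by (F1), so
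$$W-\tilde W\ge\mathbb E(Y-q)_+\ge\int_0^{\ell/\beta}\big(1-e^{\beta x-\ell}\big)\,dx=\frac{\ell-1+e^{-\ell}}{\beta}\ge\frac{\ell^2}{\beta(2+\ell)} . \tag{3}$$
The last step uses $e^{-\ell}\ge(2-\ell)/(2+\ell)$. Multiplying the two bounds proves (b). □

These inequalities give a potential that pays for every move of the mean, at any population size.

**Lemma 2.** *Let the pressure be at most $L<\infty$. Fix a unit vector $e$, and put $v_t=e^T\Sigma_te$. Conditionally on generation $0$, the sequence $(v_t)_{t\ge1}$ is a supermartingale, and*
$$\mathbb E\sup_{t\ge1}|\langle e,m_t-m_1\rangle|\le8(Lv_1W_1)^{1/4}+14(Lv_1)^{1/2}.$$

*Proof.* If $v_1=0$, nothing moves in direction $e$. Otherwise all $v_t$ are positive almost surely. Fix $t\ge1$ and condition on the past. Define the following functions of the random threshold $q$:
$$\alpha=1-\tilde v/v,\qquad\gamma=1-\tilde W/W,\qquad\omega=\frac{\ell^2}{2+\ell},\qquad u_t=\langle e,\tilde m-m\rangle .$$
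Both $\alpha$ and $\gamma$ lie in $[0,1]$. Let $\bar\alpha,\bar\gamma$ be their means. Then
$$\mathbb Ev_{t+1}=(1-1/\mu)(1-\bar\alpha)v,\qquad\mathbb EW_{t+1}=(1-\bar\gamma)W, \tag{4}$$
which proves the first claim.

Lemma 1(b) says that $\omega\le\alpha\gamma W/v+\alpha\omega$. Taking square roots and using Cauchy–Schwarz,
$$\mathbb E\sqrt\omega\le\sqrt{\bar\alpha\bar\gamma W/v}+\sqrt{\bar\alpha\,\mathbb E\omega}.$$
By (1), $\mathbb E\omega\le\min(\lambda,\lambda^2)\le2\lambda^2/(1+\lambda)$. Jensen's inequality, under the law weighted by $\ell/\lambda$, gives
$$\mathbb E\sqrt\omega\ge\frac{\lambda}{\sqrt{2+\mathbb E\ell^2/\lambda}}\ge\frac{\lambda}{\sqrt{2+2\lambda}}.$$
Since $1+\lambda\le L$, we obtain
$$\lambda\le\sqrt{2L\bar\alpha\bar\gamma W/v}+2\lambda\sqrt{\bar\alpha}. \tag{5}$$

By Lemma 1(a) and Cauchy–Schwarz, $\mathbb E|u_t|\le\sqrt{2\lambda v\bar\alpha}$. If $\bar\alpha>1/16$, this is at most $6\bar\alpha\sqrt{Lv}$. If $\bar\alpha\le1/16$, then (5) gives $\lambda\le2\sqrt{2L\bar\alpha\bar\gamma W/v}$, and so
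$$\mathbb E|u_t|\le2(2LvW)^{1/4}\,\bar\alpha^{3/4}\bar\gamma^{1/4}\le2(LvW)^{1/4}(\bar\alpha+\bar\gamma).$$

Consider the potential
$$V_t=8(Lv_tW_t)^{1/4}+12(Lv_t)^{1/2},$$
which is concave and increasing in $(v_t,W_t)$. Apply Jensen's inequality and (4), together with $((1-\bar\alpha)(1-\bar\gamma))^{1/4}\le1-(\bar\alpha+\bar\gamma)/4$ and $\sqrt{1-\bar\alpha}\le1-\bar\alpha/2$. This yields
$$V_t-\mathbb EV_{t+1}\ge2(LvW)^{1/4}(\bar\alpha+\bar\gamma)+6\bar\alpha\sqrt{Lv}\ge\mathbb E|u_t| .$$
Summing over $t$ gives $\mathbb E\sum_{t\ge1}|u_t|\le V_1$.

The rest of the step, $\langle e,m_{t+1}-\tilde m\rangle$, is a martingale difference. Its conditional variance is $(1-\bar\alpha)v/\mu\le v-\mathbb Ev_{t+1}$. These variances have total expectation at most $v_1$. By Doob's inequality, the expected maximal absolute value of the martingale is at most $2\sqrt{v_1}$. □

Generation $0$ is uniform rather than Gaussian. We must rule out that strong selection inflates its variance in some direction.

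**Lemma 3.** *Let $X=Ay-z$ with $y$ uniform on $[-1,1]^d$, and let $F(q)=e^{-\ell}\in(0,1)$. Then*
$$\|\tilde m+z\|\le\sqrt{2\ell},\qquad \tfrac1{36}e^{-2\ell}AA^T\preceq\tilde\Sigma\preceq CI .$$

*Proof.* Fix a unit vector $e$ and put $\zeta=\langle e,Ay\rangle$. We may assume $A^Te\ne0$. Since $\mathbb Ee^{\theta\zeta}\le e^{\theta^2/2}$, inequality (2) gives the first claim.

The variable $\zeta$ is log-concave with variance $s^2=\|A^Te\|^2/3$. By (F4), its density after selection is at most $e^\ell/s$, so its variance is then at least $s^2e^{-2\ell}/12$. This is the lower bound.

For the upper bound, let $\beta>0$ be a supergradient of the concave function $\ln F$ at $q$. Give the pair $(y,r)$ the log-concave density proportional to
$$e^{-\beta r}\,\mathbf 1\{y\in[-1,1]^d,\ g(y)\le r\}.$$
The marginal of $y$ is proportional to $e^{-\beta g(y)}$ on the box; we write $\operatorname{Var}_\beta$ for variances under it. The marginal of $r$ is proportional to $e^{-\beta r}F(r)$, so it is maximal at $q$. The section at $r=q$ is the selected law.

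Standardise $r$, and standardise the residual of the linear regression of $\zeta$ on $r$. The resulting pair is log-concave with identity covariance. By (F4), its density is at most $Ce^{-c\|x\|}$, and the marginal density of the standardised $r$ at its mode is at least $1/\sqrt{12}$. So the standardised residual has second moment at most $C$ on the section $r=q$. Therefore
$$e^T\tilde\Sigma e\le C\operatorname{Var}_\beta\zeta .$$

It remains to show that $\operatorname{Var}_\beta\zeta\le2$. If $\beta\ge1/4$, this follows from (F1) and (F3), because $g-\zeta^2$ is convex.

If $\beta<1/4$, we use the decomposition of Bauerschmidt and Bodineau [2]. Let $J=2\beta(I-A^TA)$, so that $0\preceq J\preceq I/2$. Put $w=J^{1/2}y+Z$ with $Z$ an independent standard Gaussian vector. For $y$ in the box, the joint density of $(y,w)$ is proportional to
$$\exp\big(-\beta\|y\|^2+2\beta z^TAy+w^TJ^{1/2}y-\|w\|^2/2\big).$$
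Given $w$, the coordinates of $y$ are thus independent, and their covariance $Q(w)$ satisfies $Q\preceq I$.

The negative log-density of $w$ has Hessian $I-J^{1/2}QJ^{1/2}\succeq I/2$. The gradient of $\mathbb E[\zeta\mid w]$ is $J^{1/2}QA^Te$, which has squared norm at most $1/2$. By (F3), $\mathbb E[\zeta\mid w]$ has variance at most $1$. Adding the conditional variance, which is at most $1$, finishes the proof. □

*Proof of Theorem 2.* If $L>2\ln n$, replace every choice $(N_t,\mu_t)$ that has $N_t>n$ by $(n,2)$. This does not change the law of the first $n$ evaluations, and makes the pressure at most $2\ln n$. So assume $L\le2\ln n$, and put
$$p=\big(kL/\Delta^4+(\ln n)/\Delta^2\big)^{1/4}.$$
It suffices to bound the success probability by $Cp$ when $p\le1$.

Take $e=z/\Delta$. A successful point has $\|X\|\le\Delta/2$, and hence $\langle e,X+z\rangle\ge\Delta/2$. Lemma 3 and (1) give
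$$\mathbb Ev_1\le C,\qquad\mathbb E|\langle e,m_1+z\rangle|\le C\sqrt L .$$
Also $\mathbb EW_1\le W_0\le k+\Delta^2$ and $m_0=-z$. By Lemma 2 and Jensen's inequality,
$$\mathbb E\sup_{t\ge0}|\langle e,m_t+z\rangle|\le C\big(L(k+\Delta^2)\big)^{1/4}+C\sqrt L\le Cp\Delta .$$
So this supremum is below $\Delta/4$, except with probability $Cp$. By the maximal inequality for non-negative supermartingales, $\sup_{t\ge1}v_t\le p^{-2}$, except with probability $Cp^2$.

For the $j$-th evaluated point, put $\zeta_j=\langle e,X-m_t\rangle/\sqrt{v_t}$ if it belongs to a generation $t\ge1$, with $0/0=0$. In generation $0$ put $\zeta_j=\langle e,X+z\rangle$. In both cases $\mathbb Ee^{\theta\zeta_j}\le e^{\theta^2/2}$, so
$$\mathbb E\max_{j\le n}|\zeta_j|\le\sqrt{2\ln(2n)}\le Cp^2\Delta .$$
Thus $\max_j|\zeta_j|\le p\Delta/4$, except with probability $Cp$. Outside the three exceptional events, each of the first $n$ points has $\langle e,X+z\rangle<\Delta/2$. □

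### 2.3 Proof of the upper bound

We show that, close enough to the optimum, truncation acts almost like multiplying the density by $e^{-\beta\|x\|^2}$.

**Lemma 4.** *Let $X\sim\mathcal N(m,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_i)$ and $1/K\le\sigma_i\le1$. Put $P=\Sigma^{-1}$. Suppose that $M^2:=m^TPm\le k$ and $1/4\le\ell\le k/(48K^2)$. Then $\beta=F'(q)/F(q)$ satisfies*
$$\frac{\sqrt{\ell/k}}{32}\le\beta\le2K,\qquad|\tilde m_i|\le\frac{|m_i|}{1+2\beta\sigma_i},\qquad\big\|\tilde\Sigma-(P+2\beta I)^{-1}\big\|\le\frac{CK^2(1+M^2)}k .$$

*Proof.* For $\theta\ge0$,
$$\ln\mathbb Ee^{-\theta\|X\|^2}=-\sum_i\Big(\tfrac12\ln(1+2\theta\sigma_i)+\frac{\theta m_i^2}{1+2\theta\sigma_i}\Big)\le-\theta W+3k\theta^2 .$$
By (2), $W-\tilde W\le\sqrt{12k\ell}\le k/(2K)$. As $W\ge k/K$, we get $q\ge\tilde W\ge k/(2K)$. Inequality (3) holds here without smoothing, since $F$ is log-concave and smooth on $(0,\infty)$. It gives the lower bound on $\beta$.

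Let $S(x)=F(q-x)/F(q)$. Let $\xi_i,\xi_i'$ be independent exponential variables of mean $2\sigma_i$, and put $s_i=\mathbb ES(\xi_i)$ and $s_{ij}=\mathbb ES(\xi_i+\xi_j')$. We have the moment identities (compare [21])
$$\tilde m_i=s_im_i,\qquad\tilde\Sigma_{ij}=\mathbf 1_{i=j}\,s_i\sigma_i+(s_{ij}-s_is_j)\,m_im_j . \tag{6}$$
Indeed, weighting by $e^{-\theta\|X\|^2}$ keeps the coordinates independent, and multiplies the mean and variance of $X_i$ by $(1+2\theta\sigma_i)^{-1}=\mathbb Ee^{-\theta\xi_i}$. Uniqueness of Laplace transforms then gives $\mathbb E[X_i;\|X\|^2\le q]=m_i\,\mathbb EF(q-\xi_i)$, and likewise for the second moments.

Next we estimate $S$. For $a<1$, rescale the ball of radius $\sqrt{(1-a)q}$ to radius $\sqrt q$ and apply Jensen's inequality. This gives
$$\ln S(aq)\ge\Lambda(a):=\frac k2\ln(1-a)+\frac a2\,\tilde{\mathbb E}[X^TPX]-\big(1-\sqrt{1-a}\big)\,m^TP\tilde m .$$
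Equality holds at the interior point $a=0$, so $\Lambda'(0)=-\beta q$. By (6), $0\le m^TP\tilde m\le M^2\le k$. It follows that $\beta q\le k$, and hence $\beta\le2K$.

It also follows that $\Lambda''\ge-4k$ on $[0,1/2]$. Therefore $S(x)\ge e^{-\beta x}-4kx^2/q^2$ for $0\le x\le q/2$. For larger $x$ this bound is trivial. Log-concavity gives $S(x)\le e^{-\beta x}$, so
$$0\le e^{-\beta x}-S(x)\le16K^2x^2/k\qquad(x\ge0).$$
Taking expectations,
$$0\le(1+2\beta\sigma_i)^{-1}-s_i\le CK^2/k,\qquad|s_{ij}-s_is_j|\le CK^2/k .$$
Insert these bounds in (6). The last term there has Frobenius norm at most $CK^2\|m\|^2/k$, and $\|m\|\le M$. □

*Proof of Theorem 3.* We choose a small $\eta>0$ depending on $\kappa$, and afterwards the constants of the theorem.

*Sampling errors.* By Chernoff's bound, in each generation
$$\frac{\mu}{2N_t}\le F(q)\le\frac{3\mu}{2N_t},$$
except with probability $2e^{-\mu/12}$. This gives $\ell\le\ln(2\kappa)$ in generation $0$, and $1/4\le L/6\le\ell\le L$ afterwards.

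In generation $0$ the selected law then has density at most $2\kappa$ relative to a $1$-subgaussian law, so it is subgaussian with a constant depending on $\kappa$. In generation $t\ge1$ it is $\|\Sigma_t\|^{1/2}$-subgaussian, by (F3) applied to its exponential tilts.

By (F5) and a union bound, with probability at least $1-\delta$ these bounds on $\ell$ hold for all $t\le T$, together with
$$\|m_{t+1}-\tilde m_t\|\le\eta\sqrt{\|\Sigma_t\|/k},\qquad\|\Sigma_{t+1}-\tilde\Sigma_t\|\le\eta\|\Sigma_t\|/\sqrt k . \tag{7}$$
For $t=0$ we used $\|\Sigma_0\|\ge1/(3\kappa)$. We work on this event.

*The invariant.* By Lemma 3 and (7), for small $\eta$ the eigenvalues of $\Sigma_1$ lie in $[c_1,C_1]$, and $\|m_1\|\le\Delta+C_1$. Here $c_1,C_1>0$ depend only on $\kappa$. Put
$$K=\max(3,C_1/c_1),\qquad M_*^2=\eta\sqrt{kL}.$$
We claim that, for $1\le t\le T+1$,
$$\operatorname{cond}(\Sigma_t)\le K,\qquad m_t^T\Sigma_t^{-1}m_t\le M_*^2 . \tag{8}$$
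The hypotheses give $kL\ge1/c$. So for small $c$ the claim holds at $t=1$, and moreover $1\le M_*^2\le k$ and $L\le k/(48K^2)$.

*One step.* Assume (8) at time $t$. Rotate and rescale so that $\Sigma_t$ is diagonal with norm $1$. Write $P=\Sigma_t^{-1}$. Lemma 4 gives $\sqrt{L/k}/80\le\beta\le2K$, and with (7),
$$\big\|\Sigma_{t+1}-(P+2\beta I)^{-1}\big\|\le CK^2\eta\sqrt{L/k}\le80CK^2\eta\beta ,$$
where $C$ is absolute. Since $\|P+2\beta I\|\le5K$, for small $\eta$ we may invert and obtain
$$P+\beta I\preceq\Sigma_{t+1}^{-1}\preceq P+3\beta I . \tag{9}$$
The eigenvalues of $\Sigma_{t+1}^{-1}$ thus lie in $[1+\beta,K+3\beta]$, so its condition number is at most $K$. By (9) and Lemma 4,
$$\tilde m^T\Sigma_{t+1}^{-1}\tilde m\le\sum_i\frac{m_i^2}{\sigma_i}\,\frac{1+3\beta\sigma_i}{(1+2\beta\sigma_i)^2}\le\frac{M_*^2}{1+\beta/K}\le M_*^2\Big(1-\frac\beta{5K}\Big)^2 .$$
The last step uses $\beta/K\le2$. In the norm defined by $\Sigma_{t+1}^{-1}$, the sampling error of the mean is at most $\eta\sqrt{7K/k}\le80\sqrt{7K}\,\eta\beta$. For small $\eta$ this is at most $M_*\beta/(5K)$. This proves (8) at time $t+1$.

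*Conclusion.* By (9), $\|\Sigma_t\|$ is divided by at least $1+\sqrt{L/k}/80$ in each generation. By (8),
$$W_{T+1}\le2k\|\Sigma_{T+1}\|\le2kC_1\big(1+\sqrt{L/k}/80\big)^{-T}\le\epsilon .$$
Since $W_{T+1}$ is an average of fitness values from generation $T$, one of them is at most $\epsilon$. □

## 3 Related Work

Work on the search region for random embeddings has concentrated on whether it contains an optimiser. After [23] and [20], Cartis and Otemissov [5] found the exact distribution of the norm of the shortest optimiser. Binois et al. [3] and Letham et al. [15] studied the effect of constraints in the original space. These results do not address whether an EDA reaches the optimiser.

Premature convergence of maximum likelihood Gaussian EDAs is well known. González et al. [9] and Grahl et al. [11] analysed the univariate algorithm, whose mean travels only a bounded distance on a slope. Dong et al. [7] noted that the multivariate counterpart had been observed but not analysed. Hansen [12] explained that the maximum likelihood update loses variance along the gradient, and Ollivier et al. [18] quantified this on linear functions. Lemma 1(a) expresses the same mechanism, through Ehrhard's inequality.

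The closest recent work that we know is by Kimura and Akimoto [14]. They prove convergence of the mean of discrete-time information-geometric optimisation on strongly convex quadratics, under an assumption on the shape of the covariance along the run. They point out that large learning rates can cause strong anisotropy when, in our notation, $\Delta\gg\sqrt k$.

Theorems 2 and 3 need no assumption on the trajectory. They show that the full maximum likelihood update, at a fixed truncation ratio, already fails at the scale $k^{1/4}$. We know of no earlier evaluation lower bound of this kind that covers all population sizes and truncation ratios.

## 4 Scalability on the sphere function

### 4.1 How far the box can be shrunk

Let $f$ be the sphere function with $x^*\ne0$, and run Algorithm 1 on $f(Ry)$ from the box of half-width
$$b=\frac1\Delta\cdot\frac{\|x^*\|}{2\sqrt d}.$$
Up to a constant, $\Delta$ is the factor by which the box of Theorem 1 has been shrunk. Given $R$, let $n^*$ be the least budget $n\ge3$ with which some schedule reaches $f\le f(0)/4$ with probability at least $1/2$.

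**Corollary 1.** *Let $d\ge4k$. With probability at least $1-3e^{-d/250}$ over $R$, the following statements hold.*

1. *If $\Delta\le\sqrt d/10$, the box contains an optimiser.*
2. *If $1\le\Delta\le c\sqrt k$, then*
$$e^{c\Delta^4/k}\le n^*\le Ck^3e^{C\Delta^4/k}.$$
3. *Fix an integer $\rho\ge2$, use $N_t=\rho\mu$ and $\mu_t=\mu$ throughout, and let $k\ge C_\rho$.*
   * *If $1\le\Delta\le c_\rho k^{1/4}$ and $e^{-k}\le\epsilon<1$, some $\mu$ reaches $f\le\epsilon f(0)$ within $C_\rho k^{5/2}\ln(k/\epsilon)$ evaluations, with probability at least $0.9$.*
   * *If $\Delta\ge C_\rho k^{1/4}$, then for every $\mu$, with probability at least $0.9$, none of the first $e^{\sqrt k}$ evaluations has $f\le f(0)/4$.*

*Proof.* The matrix $B=U^TR\in\mathbb R^{k\times d}$ has independent standard Gaussian entries. By the Davidson–Szarek bound [6], its singular values lie within $\sqrt k+s$ of $\sqrt d$, except with probability $2e^{-s^2/2}$. Taking $s=\sqrt d/4$ places them in $[\sqrt d/4,2\sqrt d]$.

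Put $A=B/(2\sqrt d)$ and $z=U^Tx^*/(2b\sqrt d)$. Then $f(bRy)=4b^2d\,g(y)$, $\|z\|=\Delta$, and $I/64\preceq AA^T\preceq I$.

Statement 1 is a standard Kashin-type bound (compare [17]). Gordon's min–max inequality [10] gives
$$\mathbb E\min_{\|e\|=1}\|B^Te\|_1\ge d\sqrt{2/\pi}-\sqrt{dk}\ge0.29\,d .$$
The minimum is $\sqrt d$-Lipschitz in $B$. By Gaussian concentration it is at least $d/5$, except with probability $e^{-d/250}$. The set $B[-b,b]^d$ has support function $b\|B^Te\|_1$, so it then contains the ball of radius $bd/5\ge\|x^*\|$.

The lower bound in statement 2 is Theorem 2. For the upper bound, let $c_0$ be the constant $c$ of Theorem 3 for $\kappa=64$. Take
$$\epsilon=\tfrac14,\qquad\delta=\tfrac12,\qquad\mu=\lceil Ck^2\rceil,\qquad N_0=2\mu,\qquad N=\mu\big\lceil2e^{\Delta^4/(c_0k)}\big\rceil .$$
Then $\Delta^4\le c_0kL$. Also $L\le3+\Delta^4/(c_0k)\le c_0k$ when $c$ is small, since $1\le\Delta\le c\sqrt k$. So Theorem 3 applies, and its budget $N_0+TN$ is as claimed.

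Statement 3 follows from Theorem 3 with $\kappa=\max(64,\rho)$, and from Theorem 2 with $L=1+\ln\rho$. □

### 4.2 The plain EDA

The theorems do not require $A$ to be random, so they also apply without an embedding.

**Corollary 2.** *Let $f(x)=\|x-o\|^2$ on $\mathbb R^k$ with $\|o\|^2\ge k/4$. Started in $[-1,1]^k$, Algorithm 1 reaches $f\le f(0)/4$ within $n\ge3$ evaluations with probability at most $C((\ln n)/k)^{1/4}$, for every schedule. Success with probability $1/2$ therefore requires $n\ge e^{ck}$.*

*Proof.* Apply Theorem 2 with $A=I$, $z=o$ and $L=\infty$. □

A uniformly random shift $o\in[-1,1]^k$ has $\mathbb E\|o\|^2=k/3$. By Hoeffding's inequality, it satisfies the hypothesis with probability $1-e^{-\Omega(k)}$.

In the other direction, take $A=U^T$ and $d=D$ in Theorem 3. When $\|x^*\|^4\le ckL$ and the other hypotheses of that theorem hold, the plain EDA in $\mathbb R^D$ optimises the sphere function of intrinsic dimension $k$ with a budget independent of $D$. Our bounds thus depend on the scale of the initial population, and not on whether an embedding is used.

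## 5 Conclusions and Future Work

A search box that contains an optimiser can still be far too small for a maximum likelihood Gaussian EDA. For non-elitist REMEDA on the sphere function with $d\ge4k$, shrinking the box of [20] by a factor $1\le\Delta\le c\sqrt k$ costs $\exp(\Theta(\Delta^4/k))$ evaluations, up to a polynomial factor. A polynomial budget therefore permits a factor of order $(k\ln k)^{1/4}$ and no more, however the population size and truncation ratio are tuned.

We have not optimised the constants or the polynomial factor. The lower bound concerns a single run of Algorithm 1, and does not cover restarts, clipping, variance inflation or re-insertion of the best individual. Finding the corresponding trade-off for the elitist algorithm is a natural next question.
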